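# Difficult in One Direction Only: The Absolute Random-Order Ratio of Best-Fit Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Best-Fit, run once on a list of items and once on the reversed list, uses at most $3\cdot\mathrm{OPT}$ bins in total. The inequality holds for every list and has no additive term. It follows that the absolute random-order ratio of Best-Fit is exactly $3/2$, which closes the gap between $1.5$ and $1.7$ left by Nikoleit, Anand, Naredla and Röglin (2026). We also show that no online algorithm, even a randomized one with unlimited computing power, has a smaller ratio. Best-Fit is therefore an optimal online bin packing algorithm under this measure.

## 1 Introduction

Best-Fit places each arriving item into the fullest bin that has room for it. On an adversarial list it can use $1.7$ times the optimal number of bins, but the lists that cause this are carefully ordered. To separate the effect of the sizes from the effect of their order, Kenyon (1996) introduced the random-order model: an adversary picks the items, which are then shuffled.

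Nikoleit et al. (2026) gave a simple family of instances that stay difficult after shuffling. Two bins suffice for them, yet Best-Fit almost always opens three. This placed the absolute random-order ratio between $1.5$ and $1.7$. The upper end is just the adversarial bound, so it remained open whether shuffling improves the absolute guarantee of Best-Fit at all. We show that their instances are the worst possible.

**Methodology.** We pair every arrival order with its reverse and analyze the two runs together. An item that arrives before a given large item in one run arrives after it in the other. To exploit this, we cut each bin down to a *core*, the part that was needed to force Best-Fit's later decisions. We then weight the items so that each bin of an optimal packing pays for about three cores. The total error is strictly less than one bin, so it vanishes on rounding.

**Summary of Results.** Our main result (Theorem 3.2) is that every list $I$ and its reverse $\bar I$ satisfy
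$$\mathrm{BF}(I)+\mathrm{BF}(\bar I)\le 3\cdot\mathrm{OPT}(I).$$
Hence Best-Fit uses at most $\frac32\,\mathbb E[\mathrm{OPT}]$ bins in expectation under every input distribution that is invariant under reversal. Theorem 3.1 gives a matching random-order lower bound for all online algorithms. Table 1 compares these results with earlier bounds. The proofs rely on no external results and no computation.

| Quantity | From earlier work | This paper |
|---|---|---|
| Absolute random-order ratio of Best-Fit | between $1.5$ and $1.7$ | $\mathbf{1.5}$ |
| Best such ratio of any online algorithm | at most $5/3$ | $\mathbf{1.5}$ |
| $\sup_I\,(\mathrm{BF}(I)+\mathrm{BF}(\bar I))/\mathrm{OPT}(I)$ | between $3$ and $3.4$ | $\mathbf{3}$ |

*Table 1: Earlier bounds and the exact values.*

**Why not an Asymptotic Argument?** The known random-order upper bounds for general instances use concentration and lose a term $o(\mathrm{OPT})$. They give no guarantee when the optimum is small. The adversarial bound $\lfloor 1.7\cdot\mathrm{OPT}\rfloor$ does not fill this hole, since it exceeds $\frac32\mathrm{OPT}$ for $\mathrm{OPT}=3$ and for all $\mathrm{OPT}\ge5$. Pairing orders avoids concentration altogether.

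## 2 Problem and Notation

### 2.1 Best-Fit in Random Order

An instance is a list $I=(x_1,\dots,x_N)$ of items with sizes in $(0,1]$. We use the same symbol for an item and its size. An item is *large* if it exceeds $1/2$. A set $B$ of items has *size* $s(B)=\sum_{x\in B}x$ and *gap* $g(B)=1-s(B)$. We write $t^+=\max\{t,0\}$.

In step $i$, Best-Fit puts $x_i$ into a bin of smallest gap among those with gap at least $x_i$, and opens a new bin if there is none. Ties may be broken arbitrarily. Let $\mathrm{BF}(I)$ be the number of bins it uses and $\mathrm{OPT}(I)$ the minimum possible number. The *absolute random-order ratio* of an algorithm $\mathcal A$ is
$$\sup_I\ \frac{\mathbb E[\mathcal A(I_\sigma)]}{\mathrm{OPT}(I)},$$
where $I_\sigma$ is a uniformly random permutation of $I$. The *asymptotic* ratio is the limit superior of this quotient as $\mathrm{OPT}(I)\to\infty$.

For adversarial orders, Johnson et al. (1974) showed that the asymptotic ratio of Best-Fit is $1.7$, and Dósa and Sgall (2014) proved the tight bound $\lfloor1.7\cdot\mathrm{OPT}\rfloor$. Best-Fit is not optimal in that setting: the best absolute ratio of a deterministic online algorithm is $5/3$ (Balogh et al., 2019).

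For random orders, Kenyon (1996) placed the asymptotic ratio of Best-Fit between $1.08$ and $1.5$. Hebbar et al. (2024) lowered the upper bound by a small constant, and Epstein and Levin (2025) raised the lower bound above $1.155$. Darmasubramanian et al. (2026) gave a different online algorithm that uses $\mathrm{OPT}+o(\mathrm{OPT})$ bins in expectation. For the absolute ratio of Best-Fit, Albers et al. (2021) proved a lower bound of $1.3$ and Nikoleit et al. (2026) one of $1.5$. Epstein and Levin also treat the absolute ratio in their study of lower bounds.

We need two standard facts.

**Lemma 2.1.** *After every step of Best-Fit:*

*(a) any two bins have total size greater than $1$;*

*(b) at most one bin without a large item has size in $(1/2,2/3)$.*

*Proof.* (a) The first item of the later bin did not fit into the earlier one.

(b) Suppose $A$ and $B$ are two such bins and $A$ was opened first. The first item of $B$ is not large and did not fit into $A$, so $A$ already had size above $1/2$. Thus $A$ was fuller than $B$ when the second item of $B$ arrived, and that item did not fit into $A$ either. Both items exceed $g(A)>1/3$, contradicting $s(B)<2/3$. ∎

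### 2.2 General Framework: Levels and Cores

Fix one run of Best-Fit. We define *levels* $0=\gamma_0\le\gamma_1\le\dots\le\gamma_N$ backwards in time. Let $\gamma_N$ be the largest gap in the final packing. Given $\gamma_i$, let
$$\gamma_{i-1}=\max\bigl(\{0\}\cup\{\,g\le\gamma_i : g\text{ is the gap of a bin after step }i-1\,\}\bigr).$$

A bin is *finished* after step $i$ if its gap is at most $\gamma_i$. Gaps decrease and levels increase, so a finished bin stays finished. By the definition of $\gamma_{i-1}$, a bin can become finished only in a step in which it receives an item. Its content at that moment is its *core*, and we say that the core is *completed* in that step.

All bins are finished at the end, so there is exactly one core per bin. An item that lies in no core is *idle*. A core with at least two items is *compound*. Its two *parts* are its last item and the set of its other items.

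The levels refine an idea of Kenyon (1996), who cuts a run at the last time an item of size at most $1/3$ enters a bin that is at most half full. Hebbar et al. (2024) add a second cut for size $1/4$. The levels provide such cuts for all sizes at once.

**Lemma 2.2.**

*(a) The item $x_i$ is idle if and only if $x_i\le\gamma_{i-1}$. Large items are never idle.*

*(b) If a core $C$ is completed in step $i$, then $\gamma_i=\max\{\gamma_{i-1},g(C)\}$. If no core is completed, then $\gamma_i=\gamma_{i-1}$.*

*(c) If a compound core is completed in step $i$, then both its parts have size greater than $\gamma_{i-1}$.*

*Proof.* (a) If $x_i>\gamma_{i-1}$, then $x_i$ fits into no finished bin. If $x_i\le\gamma_{i-1}$, then it fits into a bin of gap exactly $\gamma_{i-1}$. Best-Fit chooses a bin with at most this gap, which is finished.

Suppose $1/2<x_i\le\gamma_{i-1}$. By Lemma 2.1(a), all bins except the one with gap $\gamma_{i-1}$ have gap below $1/2$. After step $i$ all gaps are therefore below $1/2$. This is impossible, because $\gamma_i>1/2$ is one of them.

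(b) A core completed in step $i$ has gap at most $\gamma_i$. If $\gamma_i>\gamma_{i-1}$, then $\gamma_i$ occurs as a gap after step $i$ but not after step $i-1$. So it is the new gap of the bin that received $x_i$. That bin is new or had gap $\gamma_i+x_i>\gamma_{i-1}$. Hence its core is completed in step $i$ and has gap $\gamma_i$.

(c) For the last item this is (a). For the other part we may assume $\gamma_{i-1}>0$. After step $i-1$, this part is the content of an unfinished bin, and another bin has gap $\gamma_{i-1}$. Apply Lemma 2.1(a). ∎

For a core $C$, let $\gamma(C)$ be the level just before the step that completes it. By (b), $\gamma(C)$ is at least the gap of every earlier core. For $t>0$, let $\Gamma_t$ be the maximum of $t$ and the gaps of all compound cores. Again by (b), the intervals $(\gamma(C),g(C)]$ are pairwise disjoint, so
$$\sum_{C\text{ compound}}\bigl(g(C)-\max\{\gamma(C),t\}\bigr)^+\le\Gamma_t-t.\tag{1}$$

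A core is *short* if its size is at most $1/2$. An item is *lone* if it forms a core by itself and its size lies in $(1/2,3/4)$. A core is *plain* if it is not short and does not consist of a lone item.

**Lemma 2.3.** *In any run:*

*(a) any $r\ge2$ cores have total size greater than $r/2$; in particular, at most one core is short;*

*(b) two compound cores that each contain a large item have total size greater than $3/2$;*

*(c) any $r\ge3$ plain cores have total size at least $2r/3$.*

*Proof.* (a) Given two cores, the last item of the later one exceeds the gap of the earlier one. Average over all pairs.

(b) One part of the later core contains a large item. The other part exceeds the gap of the earlier core.

(c) Let $C$ have the largest gap among the $r$ cores, say $1/3+a$. We may assume $a>0$. Then $a<1/6$, and $C$ is compound, because a plain core with one item has size at least $3/4$. Each of the other $r-1$ cores has size at least $2/3+a/2$:

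- a core with one item has size at least $3/4$;
- a compound core completed after $C$ has size greater than $2g(C)$;
- a core completed before $C$ has gap less than $s(C)/2=1/3-a/2$.

The total is at least $2r/3-a+(r-1)a/2\ge 2r/3$. ∎

## 3 Key Results

### 3.1 Adversarial Instances for Every Online Algorithm

The instances of Nikoleit et al. (2026) have a unique packing into two bins. We keep this feature, but hide which item belongs to which bin.

Fix an integer $t\ge2$ and put $m=t^2$. Draw $a_1,\dots,a_{m-1}$ and $c_1,\dots,c_{m-1}$ independently and uniformly from $(0,1/m)$. Add the items $a_m=1-\sum_{i<m}a_i$ and $c_m=1-\sum_{i<m}c_i$.

**Theorem 3.1.** *Every randomized online algorithm has absolute random-order ratio at least $3/2$, even if it knows the number of items and the optimum in advance.*

*Proof.* The instance has optimum $2$ and total size $2$. The size of a fixed subset of the items is an affine function of the $2m-2$ drawn numbers. This function is identically $1$ only for the two groups $\{a_i\}$ and $\{c_i\}$. Almost surely, these groups form the only packing into two bins.

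With probability at least $1-t/m$, neither $a_m$ nor $c_m$ is among the first $t$ arrivals. Condition on this event. The first $t$ sizes are then independent of the sequence of their group labels, and hence so is the algorithm's packing of these items. At most two label sequences agree with that packing. Each has probability at most $\bigl(\frac{m-1}{2m-1-t}\bigr)^t\le(2/3)^t$.

The expected number of bins is thus at least $3-1/t-2(2/3)^t$. The same bound holds for some fixed choice of the sizes. Let $t\to\infty$. ∎

### 3.2 The Reversal Inequality

**Theorem 3.2.** *Every list $I$ satisfies $\mathrm{BF}(I)+\mathrm{BF}(\bar I)\le3\cdot\mathrm{OPT}(I)$.*

Let $n=\mathrm{OPT}(I)$. Fix an optimal packing and call its bins *optimal bins*. Let the two runs use $b$ and $b'$ bins and have $\ell$ and $\ell'$ lone items. Primes always refer to the second run. For contradiction, assume throughout this subsection that
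$$b+b'\ge3n+1.\tag{2}$$
Then $n\ge2$, and so $b,b'\ge2$. Put $Y=2b-3n$ and $Y'=2b'-3n$. Both have the parity of $n$, and $Y+Y'\ge2$.

**Lemma 3.3.** *We have $\ell\ge2Y$ and $\ell'\ge2Y'$. In particular, $\ell+\ell'\ge4$.*

*Proof.* Suppose $\ell\le2Y-1$. Then $Y\ge1$, and at most $2Y$ cores are not plain. The cores have total size at most $n$, so Lemma 2.3(a) gives $b\le2n-1$. This is equivalent to $b-2Y\ge3$.

Choose $2Y$ cores that include all non-plain ones. Applying Lemma 2.3(a) to them and Lemma 2.3(c) to the rest gives
$$n>Y+\tfrac23(b-2Y)=n,$$
a contradiction. The second run is symmetric. ∎

We now distinguish two cases, according to whether some item of size at most $1/4$ lies in a core in both runs.

#### 3.2.1 Every Item of Size at Most 1/4 Is Idle in Some Run

Let $h(x)=\min\{\frac12(x-\frac13)^+,\frac1{12}\}$. In each run, define the weight
$$v(x)=\begin{cases}0&\text{if $x$ is idle,}\\ 2/3&\text{if $x$ is lone,}\\ x-h(x)&\text{otherwise.}\end{cases}$$
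The weight of a set is the sum of the weights of its items.

**Lemma 3.4.** *We have $\frac23b<v(I)+\frac12$, and likewise for the second run.*

*Proof.* Let $\delta(C)=\frac23-v(C)$. We must show $\sum_C\delta(C)<\frac12$. A core consisting of one large item has $\delta(C)\le0$. For a compound core with gap $g$, we claim that
$$\delta(C)\le\bigl(g-\max\{\gamma(C),\tfrac14\}\bigr)^+.\tag{3}$$

If $C$ has two items above $1/3$, each weighs at least $1/3$, and $\delta(C)\le0$. Otherwise $\delta(C)=g-\frac13+h(x)$, where $x$ is the largest item of $C$. This is at most $g-\frac14$, which settles the case $\gamma(C)\le\frac14$. In the remaining case put $\lambda=\min\{g,\gamma(C)\}$. Both parts of $C$ exceed $\lambda$, so $3\lambda<1$ and $x+2\lambda<1$. Hence $h(x)\le\frac13-\lambda$ and $\delta(C)\le g-\lambda$. This proves (3).

By (1), the compound cores contribute at most $\Gamma-\frac14$, where $\Gamma=\Gamma_{1/4}$. If no core is short, then $\Gamma<\frac12$ and we are done. Otherwise let $D$ be the short core and $d$ its size. All other cores have gap less than $d$.

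- If $d>\frac14$ and $D$ is compound, then $\Gamma=1-d<\frac34$.
- If $d>\frac14$ and $D$ has one item, then $\Gamma-\frac14<d-\frac14$ and $\delta(D)\le\frac34-d$.
- If $d\le\frac14$, then $\delta(D)=\frac23-d$, and every other core $C$ has $\delta(C)\le0$. Pick one such core. It has no lone item and at most two items with $h>0$, so $\delta(C)<d-\frac13+\frac16$.

In each case the sum is less than $\frac12$. ∎

The next lemma uses the relative order of a large item and the other items of its optimal bin. Albers et al. (2021) used this order to analyze lists whose items all exceed $1/3$.

**Lemma 3.5.** *Let $B$ be an optimal bin, and let $k\in\{0,1,2\}$ be the number of runs in which $B$ contains a lone item. Then $v(B)+v'(B)\le2-k/12$.*

*Proof.* For $k=0$, weights are at most sizes. Otherwise let $L$ be the large item of $B$. The other items of $B$ have total size at most $1-L<\frac12$.

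Let $k=2$. Each other item arrives after $L$ in one of the runs. The level is then at least $1-L$, so the item is idle in that run. The total weight is at most $\frac43+(1-L)<2-\frac2{12}$.

Let $k=1$. The item $L$ contributes $\frac23+L-\frac1{12}$. An item $x\le\frac14$ contributes at most $x$, because it is idle in some run. At most one item $x\ne L$ exceeds $\frac14$, and it contributes at most $2(x-h(x))\le x+\frac13$. The total is at most $2-\frac1{12}$. ∎

Lemmas 3.3–3.5 give
$$\tfrac23(b+b')<2n-\tfrac{\ell+\ell'}{12}+1\le\tfrac23(3n+1),$$
contradicting (2).

#### 3.2.2 Some Item of Size at Most 1/4 Lies in a Core in Both Runs

Let $z$ be a smallest item that lies in a core in both runs, and put
$$\theta=\max\{z,\tfrac16\},\qquad \varepsilon=\tfrac14-\theta\in[0,\tfrac1{12}].$$
Call an item *$\theta$-lone* if it forms a core by itself and its size lies in $(\frac12,1-\theta)$. Every lone item is $\theta$-lone.

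In both runs, the level is below $z\le\theta$ until $z$ arrives. A $\theta$-lone item leaves the level above $\theta$, so it arrives after $z$. Therefore **no item is $\theta$-lone in both runs**. In particular, $\ell+\ell'\le n$, and an item that is lone in one run lies in a compound core in the other.

**Lemma 3.6.** *We have $n\ge7$.*

*Proof.* Assume $Y\ge Y'$, so that $Y\ge1$. Lemma 3.3 gives $n\ge4$ and $2Y\le n$. For $n=4,5,6$ we use Lemma 2.3 to find cores of one run whose total size exceeds $n$. A *pair* means two compound cores with large items.

- Let $n=4$. Then $Y=2$, $\ell=4$ and $b'\ge6$. The second run has two pairs and two further cores, of total size greater than $3+1$.
- Let $n=5$. Then $Y=Y'=1$, $b=b'=8$ and $\ell,\ell'\ge2$. One run has exactly two lone items. Split its cores into a pair, three cores that include all non-plain ones, and three plain cores. The total exceeds $\frac32+\frac32+2$.
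- Let $n=6$. Then $Y=2$, $b=10$, $b'\ge9$ and $\ell\ge4$.
  - If $\ell'\le1$, take from the second run two pairs, two cores that include all non-plain ones, and three further plain cores. The total exceeds $3+1+2$.
  - Otherwise $\ell=4$ and $\ell'=2$. Split the cores of the first run into a pair, five cores that include all non-plain ones, and three plain cores. The total exceeds $\frac32+\frac52+2$. ∎

Define the *bonus*
$$\beta(x)=\tfrac12\Bigl(\min\Bigl\{x,\tfrac{1-x}2\Bigr\}-\theta\Bigr)^+$$
and, in each run, the weight
$$w(x)=\begin{cases}0&\text{if $x$ is idle,}\\ 1-\theta&\text{if $x$ is $\theta$-lone,}\\ x+\beta(x)&\text{otherwise, if $x$ is large or arrives after $z$,}\\ x&\text{in all remaining cases.}\end{cases}$$

Weights of the form "size plus bonus", with a bin's shortfall charged to the growth of the gaps, come from the classical analysis of Best-Fit (Johnson et al., 1974; Dósa and Sgall, 2014). The gain here is that an item that is not large receives its bonus in at most one of the two runs.

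Put $\Delta=(1-\theta)b-w(I)$ and $W=w+w'$. Then
$$(1-\theta)(b+b')=W(I)+\Delta+\Delta'.\tag{4}$$
The next two lemmas bound the terms on the right. They are proved in the Appendix.

**Lemma 3.7.** *The following hold for either run.*

*(a) $\Delta<\frac12+\frac52\varepsilon$.*

*(b) Suppose the run has no short core consisting of one item. Let $d$ be the size of its short core, with $d=\frac12$ if there is none. Then $\Delta\le\frac14+2\varepsilon+(\frac12-d)$.*

**Lemma 3.8.** *Let $B$ be an optimal bin.*

*(a) If $B$ contains an item $L$ that is $\theta$-lone in some run, then $W(B)\le\frac94+\frac52\varepsilon-\frac12(L-\frac12)$.*

*(b) If $B$ contains a large item $L$ that is $\theta$-lone in neither run, then $W(B)\le2+2\varepsilon+\frac12(L-\frac12)$.*

*(c) If $B$ contains no large item, then $W(B)\le\frac94+\varepsilon$. Moreover, $W(B)\le2+\frac32\varepsilon+\frac34(\frac12-d)$ for every item $d\in B$.*

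*In particular, $W(B)\le\frac94+\frac52\varepsilon$ in all cases.*

Let $L_0=\frac12+\eta$ be a smallest item that is $\theta$-lone in some run. By symmetry, let this be the first run. If that run has a short core of size $d$, then $\frac12-d<\eta$ by Lemma 2.3(a). By Lemma 3.3, at least four optimal bins fall under Lemma 3.8(a), and each of them has weight at most $\frac94+\frac52\varepsilon-\frac\eta2$.

Suppose the first run has no short core consisting of one item. Then
$$W(I)\le n\bigl(\tfrac94+\tfrac52\varepsilon\bigr)-2\eta,\qquad \Delta+\Delta'<\tfrac34+\tfrac92\varepsilon+\eta.$$

Suppose instead that it has a short core $\{d\}$, and let $B$ be the optimal bin containing $d$. A large item in $B$ has size at most $1-d<L_0$, so it is $\theta$-lone in neither run. Thus $B$ is not one of the four bins above, and $W(B)\le2+2\varepsilon+\eta$ by Lemma 3.8(b) or (c). Then
$$W(I)\le n\bigl(\tfrac94+\tfrac52\varepsilon\bigr)-\eta-\tfrac14-\tfrac\varepsilon2,\qquad \Delta+\Delta'<1+5\varepsilon.$$

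In both situations, (4) and $1-\theta=\frac34+\varepsilon$ give
$$(1-\theta)(b+b')<n\bigl(\tfrac94+\tfrac52\varepsilon\bigr)+\tfrac34+\tfrac92\varepsilon=(1-\theta)(3n+1)-\tfrac{n-7}2\,\varepsilon.$$
Since $n\ge7$, this contradicts (2). The proof of Theorem 3.2 is complete. ∎

### 3.3 Random Orders

If a random list $I$ has the same distribution as $\bar I$, taking expectations in Theorem 3.2 yields
$$\mathbb E[\mathrm{BF}(I)]\le\tfrac32\,\mathbb E[\mathrm{OPT}(I)].$$
This covers independent and identically distributed items, stationary reversible Markov sources, and an adversarial list whose direction is chosen by one fair coin. It also covers a uniformly shuffled list. Together with Theorem 3.1, this proves:

**Theorem 3.9.** *The absolute random-order ratio of Best-Fit is exactly $3/2$. No deterministic or randomized online algorithm has a smaller ratio.*

## 4 Conclusion and Limitations

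Whenever Best-Fit exceeds $\frac32\mathrm{OPT}$ on a list, it falls below $\frac32\mathrm{OPT}$ by at least as much on the reversed list. This determines its absolute random-order ratio and shows that no online algorithm does better. It also shows that one random bit, used to choose the direction, gives the same absolute guarantee as a full shuffle.

**Limitations.** Three questions remain outside our results.

- We do not improve the bounds on the *asymptotic* random-order ratio, which Kenyon (1996) conjectured to be near $1.15$.
- The constant $3$ in Theorem 3.2 is attained for $\mathrm{OPT}=2$. We do not determine the best constant as $\mathrm{OPT}\to\infty$.
- Lemma 2.2(a) uses Best-Fit's choice of the fullest feasible bin. We do not know whether First-Fit satisfies the reversal inequality.

## References

S. Albers, A. Khan, and L. Ladewig. Best Fit bin packing with random order revisited. *Algorithmica*, 2021.

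J. Balogh, J. Békési, G. Dósa, J. Sgall, and R. van Stee. The optimal absolute ratio for online bin packing. *Journal of Computer and System Sciences*, 2019.

K. G. Darmasubramanian, S. Jha, A. Khan, and K. V. N. Sreenivas. Optimal online bin packing under prophet, random-order, and learning-from-samples models. *FOCS*, 2026. arXiv:2612.34286.

G. Dósa and J. Sgall. Optimal analysis of Best Fit bin packing. *ICALP*, 2014.

L. Epstein and A. Levin. Lower bounds for several standard bin packing algorithms in the random order model. *WADS*, 2025.

A. Hebbar, A. Khan, and K. V. N. Sreenivas. Bin packing under random-order: Breaking the barrier of 3/2. *SODA*, 2024. arXiv:2401.04714.

D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey, and R. L. Graham. Worst-case performance bounds for simple one-dimensional packing algorithms. *SIAM Journal on Computing*, 1974.

C. Kenyon. Best-fit bin-packing with random order. *SODA*, 1996.

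H. Nikoleit, A. Anand, A. M. Naredla, and H. Röglin. The art of being difficult: Combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.

## 5 Appendix

We keep the notation of Section 3.2.2. Directly from the definition,
$$\beta(x)\le\tfrac\varepsilon2\quad\text{for }x\ge\tfrac12,\qquad \beta(x)\le\tfrac\varepsilon2+\tfrac14\bigl(\tfrac12-x\bigr)\quad\text{for }x\le\tfrac12.\tag{5}$$
The function $\beta$ is continuous and piecewise linear, with slopes $0$, $\frac12$ and $-\frac14$. Hence $f(x)=x+\beta(x)$ is strictly increasing.

### 5.1 Proof of Lemma 3.7

Fix one run and number the items in its order. Put $\delta(C)=1-\theta-w(C)$, so that $\Delta=\sum_C\delta(C)$. Let $\Gamma=\Gamma_\theta$. We first bound the contribution of the compound cores.

**Lemma 5.1.** $\displaystyle\sum_{C\text{ compound}}\delta(C)\le f(\Gamma)-\theta+\tfrac\varepsilon2.$

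*Proof.* Let $C$ be a compound core with gap $g$, completed in step $j$. Put $\lambda=\lambda(C)=\min\{g,\gamma_{j-1}\}$. Then $\delta(C)$ equals $g-\theta$ minus the bonuses received in $C$, and
$$g-\theta\le(\lambda-\theta)^++\bigl(g-\max\{\gamma(C),\theta\}\bigr)^+.$$
By (1), the last terms sum to at most $\Gamma-\theta$. It remains to show that the bonuses cover the terms $(\lambda-\theta)^+$, up to a total shortfall of $\beta(\Gamma)+\frac\varepsilon2$. Only cores with $\lambda>\theta$ matter, and we may assume there is one.

*The shortfall of one core.* Let $\lambda>\theta$ and $U=C\setminus\{x_j\}$. Both $x_j$ and $s(U)$ exceed $\lambda$, and $g\ge\lambda$. So both are less than $1-2\lambda$, and every $x\in C$ satisfies $\frac{1-x}2>\lambda$.

An item that arrives when the level exceeds $\theta$ arrives after $z$. In particular, $x_j$ receives its bonus, which is at least $\frac12(\lambda-\theta)$. If $U$ contains a large item, that item also receives at least $\frac12(\lambda-\theta)$, and there is no shortfall.

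Otherwise let $x_i$ be the last item of $U$, and define the possibly empty interval
$$J_C=\bigl(\max\{\theta,\gamma_{i-1}\},\,\lambda\bigr].$$
If $\gamma_{i-1}>\theta$, then $x_i$ arrives after $z$ and exceeds $\gamma_{i-1}$. It therefore receives at least $\frac12(\min\{\gamma_{i-1},\lambda\}-\theta)$. If $\gamma_{i-1}\le\theta$, then $J_C$ has length $|J_C|=\lambda-\theta$. Either way, the shortfall of $C$ is at most $\frac12|J_C|$.

*The overlap of the intervals.* Fix a point $t$ that lies in one of these intervals, and let $m$ be the first step with $\gamma_m\ge t$. Whenever $t\in J_C$, we have $i\le m<j$ in the notation above. So after step $m$ the bin of $C$ holds exactly $U$. This set has no large item, and $s(U)<1-2\lambda<\frac23$.

By Lemma 2.1, at most one such bin has size at most $\frac12$, and at most one has size above $\frac12$. The second kind requires $t\le\lambda<\frac14$. Writing $\Lambda=\max_C\lambda(C)$, we obtain
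$$\sum_C|J_C|\le(\Lambda-\theta)+\varepsilon.$$

*A bound on $\Lambda$.* Clearly $\Lambda\le\Gamma$. Let $C$ attain $\Lambda$, and let $C^*$ be a compound core with gap $\Gamma$. We use Lemma 2.2(c). If $C^*$ equals $C$ or is completed later, then $1-\Gamma=s(C^*)>2\Lambda$. If it is completed earlier, then $1-\Lambda\ge s(C)>2\Gamma$, so $\Gamma+2\Lambda\le2\Gamma+\Lambda<1$.

In both cases $\Lambda\le\min\{\Gamma,\frac{1-\Gamma}2\}$, and thus $\frac12(\Lambda-\theta)\le\beta(\Gamma)$. The total shortfall is at most $\beta(\Gamma)+\frac\varepsilon2$. ∎

We can now prove Lemma 3.7. A core consisting of one large item has $\delta(C)\le0$.

(b) Here every core is compound or consists of one large item, and $\Gamma\le1-d$. Lemma 5.1 gives
$$\Delta\le1-d-\theta+\beta(1-d)+\tfrac\varepsilon2.\tag{6}$$
By (5), this is at most $\frac14+2\varepsilon+(\frac12-d)$.

(a) The claimed bound equals $1-2\theta+\frac\varepsilon2$. Let $d$ be the size of the short core, with $d=\frac12$ if there is none.

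- Suppose $d\le\theta$. Weights in cores are at least sizes, so the short core has $\delta\le1-\theta-d$. Every other core has gap below $d$, and hence $\delta<d-\theta\le0$. There is at least one other core, so $\Delta<1-2\theta$.
- Suppose $d>\theta$ and there is no short core with one item. Then $\beta(1-d)=\frac12(\frac d2-\theta)^+<d-\theta$, and (6) gives the claim.
- Suppose $d>\theta$ and the short core is a single item. It leaves the level at $\frac12$ or above, so it arrives after $z$ and has weight $f(d)$. Lemma 2.3(a) gives $\Gamma<d$. Therefore
$$\Delta\le\bigl(f(\Gamma)-\theta+\tfrac\varepsilon2\bigr)+\bigl(1-\theta-f(d)\bigr)<1-2\theta+\tfrac\varepsilon2.\qquad∎$$

### 5.2 Proof of Lemma 3.8

**Lemma 5.2.** *If a set $S$ has no large item and $s(S)\le c$, then $W(S)\le2c+\varepsilon+\frac12|c-\frac12|$.*

*Proof.* Each $x\in S$ arrives after $z$ in at most one run, so $W(x)\le2x+\beta(x)$. Items smaller than $\theta$ have no bonus. If all items of $S$ are smaller than $\theta$, we are done.

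Suppose at least two items have size at least $\theta$. Each such item has $\beta(x)\le\frac12(x-\theta)$. The bonuses thus sum to at most $\frac12(c-2\theta)=\varepsilon+\frac12(c-\frac12)$.

Finally, suppose exactly one item $x$ has size at least $\theta$. If $\theta=\frac16$, then $\beta(x)\le\frac1{12}=\varepsilon$. Otherwise $\theta=z$. By the choice of $z$, every other item of $S$ is then idle in some run. Using (5) and $x\le c$, we get
$$W(S)\le2x+\beta(x)+(c-x)\le2c+\tfrac\varepsilon2+\tfrac14\bigl(\tfrac12-c\bigr).\qquad∎$$

We can now prove Lemma 3.8. If $B$ has a large item $L$, Lemma 5.2 with $c=1-L$ gives
$$W(B\setminus\{L\})\le2(1-L)+\varepsilon+\tfrac12\bigl(L-\tfrac12\bigr).$$
In case (a), $L$ is $\theta$-lone in exactly one run, so $W(L)\le(\frac34+\varepsilon)+(L+\frac\varepsilon2)$. In case (b), $W(L)\le2L+\varepsilon$. Adding gives the two claimed bounds.

In case (c), the first bound is Lemma 5.2 with $c=1$. For the second, apply that lemma to $B\setminus\{d\}$ with $c=1-d$, and add $W(d)\le2d+\frac\varepsilon2+\frac14(\frac12-d)$, which follows from (5). ∎
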